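\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}

\title{\bf\Large A sharp criterion for continuous dependence on the final cost in parabolic Riccati equations}
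\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the optimal cost of an abstract nonautonomous parabolic regulator problem, in a separable Hilbert space, reacts to a change of small norm in the non-negative final cost operator $F$. Let $L$ be the map from controls to final states. If $F^{1/2}L$ is closed, the dependence on $F$ is locally analytic. If it is not closed, even when it is closable, an arbitrarily small trace class perturbation of $F$ makes the optimal cost equal, for all initial times and states, to that of the problem with no final cost. We then decide which case occurs for two families of costs under Dirichlet boundary control. For a divergence form equation with smooth coefficients in a smooth bounded domain, a bounded weight gives a closed operator if and only if it is thick near the boundary at the scale $d/|\log d|$, where $d$ is the distance from the boundary. For the heat equation in $]0,1[$ controlled at $0$, the projection onto step functions with nodes $e^{-\sigma\sqrt j}$ gives a closed operator if and only if $\sigma<\pi$.
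\end{abstract}

\section{Introduction}
Let $H$ and $U$ be complex Hilbert spaces and let $T>0$. Given $s\in[0,T[$ and $x\in H$, a control $u\in L^2(s,T;U)$ determines the state
\begin{equation}\label{state}
y(t)=U(t,s)x-\int_s^tU(t,r)A(r)G(r)u(r)\,dr,
\end{equation}
and we wish to minimize
\begin{equation}\label{cost}
J^F_{s,x}(u)=\int_s^T\big[\langle M(r)y(r),y(r)\rangle_H+\langle N(r)u(r),u(r)\rangle_U\big]\,dr+\langle Fy(T),y(T)\rangle_H .
\end{equation}
The operators $A(t)$ generate analytic semigroups, $U(t,s)$ is their evolution operator, and $G(t)$ lifts boundary data into the domain of $[-A(t)]^\alpha$ for some $\alpha\in\,]0,\frac12[$. The final cost operator is usually called $P_T$; we write $F$ because it will be our variable. The infimum of \eqref{cost} is a quadratic form $\langle P_F(s)x,x\rangle_H$, and $P_F$ is the natural candidate for solving the Riccati equation
\begin{equation}\label{DRE}
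\left\{\begin{array}{l}
P'+A^*P+PA=-M+PAGN^{-1}G^*A^*P\quad\text{in }[0,T[\,,\\[1mm]
P(T)=F.
\end{array}\right.
\end{equation}
The map $L:u\mapsto y(T)$, taken with $s=0$ and $x=0$, is closed but in general unbounded. The following facts are known about its role.
\begin{description}
\item[(i)] In the autonomous case Lasiecka and Triggiani \cite{LT1}, \cite{LT2} solve \eqref{DRE} whenever $F^{1/2}L$ is \emph{closable}.
\item[(ii)] In the nonautonomous case Acquistapace and Terreni \cite{AT1}, \cite{AT2} prove that $P_F$ is a classical solution whenever $F^{1/2}L$ is \emph{closed}. This is also the hypothesis under which Acquistapace and Bartaloni \cite{AB} study uniqueness.
\item[(iii)] With no condition on $F$ an optimal control may fail to exist, by an example of Flandoli \cite{F}; see also \cite[Section 1.7]{LT2}.
\end{description}
After existence and uniqueness, it is natural to ask whether $P_F$ depends continuously on $F$, since a final cost is never known or computed exactly. For bounded control operators continuous dependence is classical \cite[Part IV, Chapter 1]{BDDM}. For unbounded $L$, and perturbations measured in the norm of $\cL(H)$, we have not found the question in the literature.

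The answer lies in the difference between the two words in italics above. If $F^{1/2}L$ is closed, then $P_F$ and the feedback gain depend analytically on $F$. If it is not closed, there are non-negative operators $E$, arbitrarily near to $F$ in trace norm, with $P_E=P_0$ in $[0,T[$: the final cost has no effect at all (Theorem \ref{main}). Thus, among the nonzero data for which $F^{1/2}L$ is closable, the hypothesis of \cite{AT1}, \cite{AT2}, \cite{AB} is necessary and sufficient for continuous dependence. Smoothing final costs, which are the easiest ones in the classical theory, are on the bad side as soon as $L$ is unbounded.

One then needs to know what closedness means in concrete problems. We determine this for two families of costs under Dirichlet boundary control, in both of which closability is automatic. For the cost $\int_\Omega w|y(T)|^2$, closedness holds exactly when the averages of $w$ over balls of radius comparable to
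$$\ell=\frac{d}{|\log d|},\qquad d=\text{distance from }\partial\Omega,$$
stay away from zero near the boundary (Theorem \ref{weights}). For a cost which sees only the averages of $y(T)$ over the cells of a one-dimensional mesh we find the best constant too: the critical cell length is $\frac{\pi^2}{2}\ell$ (Theorem \ref{meshes}).

The closest result to the negative half of Theorem \ref{main} is Flandoli's example, which exhibits one bad final cost. The phenomenon behind it is the singular part of a quadratic form, in the sense of Simon \cite{S}. The fact that closedness survives small relatively bounded perturbations is classical \cite[Chapter IV]{Ka}. Theorem \ref{weights} resembles Luecking's description \cite{Lu} of the dominating sets of Bergman spaces, and reachable states of the heat equation do form spaces of holomorphic functions: see \cite{HKT}, \cite{HO} and the recent papers \cite{ET}, \cite{Gl}. Luecking's scale, however, is $d$. The logarithm appears here because the norms of $u$ and of $y(T)$ scale differently. Thick sets also characterize null controllability in $\R^n$ \cite{EV}, \cite{WWZZ}, where the scale is fixed and the observation lasts for a time interval.

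Our method is based on \emph{cheap states}: final states of norm one produced by very small controls. Closedness means that $F$ sees all of them. If $F$ misses a sequence of cheap states, a small coupling allows the controller to use them to cancel the whole final cost. In the concrete problems we show that cheap states can oscillate, and concentrate, down to the scale $\ell$ but not below it. For the sufficient conditions we combine this limitation with the Logvinenko--Sereda inequality in Kovrijkine's form \cite{Ko}, and with Wirtinger's inequality, used as in Gr\"ochenig's work on sampling \cite{Gr}. For the necessary conditions we construct the cheap states explicitly.

\section{Assumptions and main results}\label{sec1}
Let $\Sigma^+(H)$ be the cone of bounded, selfadjoint, non-negative operators on $H$, with the norm topology. The letter $c$ denotes constants which may change from line to line.

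\begin{hypothesis}\label{hyp}
The space $H\neq\{0\}$ is separable, and $A,G,M,N$ satisfy Hypotheses 1.1--1.6 of \cite{AB}.
\end{hypothesis}
These are the Acquistapace--Terreni conditions, and they do not involve $F$. Apart from Proposition \ref{known} below, we use only the following parts of them. Each $A(t)$ is invertible and generates a bounded analytic semigroup. The evolution operator is strongly continuous, and
\begin{equation}\label{Ustar}
\big\|[-A(s)^*]^\eta U(t,s)^*[-A(t)^*]^{-\gamma}\big\|\le c\,[1+(t-s)^{\gamma-\eta}],\qquad s<t,\quad\eta,\gamma\in[0,1].
\end{equation}
The functions $[-A(\cdot)]^\alpha G(\cdot)$, $M(\cdot)$, $N(\cdot)$ are continuous on $[0,T]$ with values in $\cL(U,H)$, $\Sigma^+(H)$, $\Sigma^+(U)$ respectively, and $N(t)\ge\nu I$ with $\nu>0$.

The kernel $-U(t,r)A(r)G(r)$ in \eqref{state} stands for
$$K(t,r)=\big[[-A(r)^*]^{1-\alpha}U(t,r)^*\big]^*[-A(r)]^\alpha G(r),$$
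so that
\begin{equation}\label{K}
\big\|[-A(t)]^{-\gamma}K(t,r)\big\|\le c\,[1+(t-r)^{\alpha+\gamma-1}],\qquad\gamma\in[0,1].
\end{equation}
With $\gamma=0$ we see that $(x,u)\mapsto y$ is bounded into $L^2(s,T;H)$, uniformly in $s$. With $\gamma=1$ we see that
$$\Lambda u=\int_0^TA(T)^{-1}K(T,r)u(r)\,dr$$
is bounded from $L^2(0,T;U)$ into $H$. Hence
$$L=A(T)\Lambda,\qquad D(L)=\{u:\ \Lambda u\in D(A(T))\},$$
is closed; it is the operator $L_{0T}$ of \cite{AB}. Controls which are bounded near $T$ belong to $D(L)$, and
\begin{equation}\label{early}
\|L(1_{[0,t]}u)\|\le c_t\|u\|,\qquad t<T.
\end{equation}
Let $D_s$ be the set of those $u\in D(L)$ which vanish on $[0,s]$. For $u\in D_s$ we put $y(T)=U(T,s)x+Lu$. For every $F\in\Sigma^+(H)$ and $s<T$ we define $P_F(s)\in\Sigma^+(H)$ by
\begin{equation}\label{value}
\langle P_F(s)x,x\rangle=\inf_{u\in D_s}J^F_{s,x}(u).
\end{equation}
This is legitimate: the right-hand side is the squared distance, in a Hilbert space, of a bounded linear image of $x$ from a subspace. The choice $u=0$ gives
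\begin{equation}\label{P0}
\|P_0(s)\|\le c\,(T-s).
\end{equation}

Let $\cX$ be the Banach space of the functions $Q:[0,T[\,\to\cL(H)$ for which
$$\|Q\|_\cX=\sup_{0\le t<T}\max\Big\{\|Q(t)\|,\ (T-t)^{1-\alpha}\big\|[-A(t)^*]^{1-\alpha}Q(t)\big\|\Big\}<\infty .$$
This norm controls the feedback gain $N^{-1}G^*A^*Q$, with the weight $(T-t)^{1-\alpha}$. The solution class of \cite{AB}, denoted here by $\cQ_F$, consists of those $Q\in\cX\cap C([0,T[\,,\Sigma^+(H))$ which tend strongly to $F$ as $t\to T^-$. Equation \eqref{DRE} is understood in its weak integral form on compact subintervals of $[0,T[$, see \cite[(2.1)]{AB}. Finally, we set
$$\cS=\{F\in\Sigma^+(H):\ F^{1/2}L,\text{ with domain }D(L),\text{ is closed}\}.$$
Thus $F\in\cS$ is Hypothesis 1.7 of \cite{AB}. We need two known facts about \eqref{DRE}.

\begin{proposition}\label{known}
{\bf (i)} If $F\in\cS$, then $P_F$ belongs to $\cQ_F$ and solves \eqref{DRE}.\\
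{\bf (ii)} If $F\in\Sigma^+(H)$ and $Q\in\cQ_F$ solves \eqref{DRE}, then $\langle Q(s)x,x\rangle\le J^F_{s,x}(u)$ for every $u\in D_s$ which vanishes near $T$.
\end{proposition}
Part (i) is the existence theorem of \cite{AT1}, \cite{AT2}. Part (ii) comes from the fundamental identity \cite[Lemma 2.1]{AB}, whose proof does not involve $F$: drop the non-negative term and let the upper endpoint tend to $T$, where the state is continuous.

Our first result is a dichotomy.

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp} and let $F\in\Sigma^+(H)$.
\begin{description}
\item[(a)] If $F\in\cS$, there is an open ball of $\cL(H)$, centred at $F$, whose non-negative elements all belong to $\cS$, and on which $E\mapsto P_E$ extends to a bounded holomorphic map with values in $\cX$. In particular $\|P_E-P_{E'}\|_\cX\le c\|E-E'\|$ for $E,E'$ near $F$.
\item[(b)] If $F\notin\cS$, there is a trace class operator $W$ such that, for every $\eta>0$, the operator
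$$F_\eta=(F^{1/2}+\eta W)^*(F^{1/2}+\eta W)$$
is nonzero, $F_\eta^{1/2}L$ is not closable, and
$$P_{F_\eta}(s)=P_0(s)\qquad\forall s\in[0,T[\,.$$
If in addition $A$ and $G$ do not depend on $t$, the Riccati equation has no solution in $\cQ_{F_\eta}$.
\end{description}
\end{theorem}
Note that $F_\eta-F\to0$ in trace norm as $\eta\to0^+$.

\begin{corollary}\label{equiv}
Assume Hypothesis \ref{hyp}. Let $F\in\Sigma^+(H)$ be nonzero, with $F^{1/2}L$ closable. The following are equivalent:
\begin{description}
\item[(i)] $F\in\cS$;
\item[(ii)] for all $s,x$, the function $E\mapsto\langle P_E(s)x,x\rangle$ on $\Sigma^+(H)$ is continuous at $F$;
\item[(iii)] for all $s,x$, this function has a limit as $E\to F$ through invertible elements of $\Sigma^+(H)$;
\item[(iv)] for all $E\in\Sigma^+(H)$ near $F$, $P_E$ is a solution of the Riccati equation in the class $\cQ_E$.
\end{description}
\end{corollary}
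Invertible elements of $\Sigma^+(H)$ belong to $\cS$. So by (iii) the discontinuity already occurs along the classical solutions of \cite{AT1}, \cite{AT2}.

\begin{corollary}\label{size}
Under Hypothesis \ref{hyp}, $\cS$ is open and dense in $\Sigma^+(H)$. If $E,F\in\Sigma^+(H)$ differ by a compact operator, then $E\in\cS$ if and only if $F\in\cS$. If $L$ is unbounded and the range of $F\in\Sigma^+(H)$ lies in $D([-A(T)^*]^\beta)$ for some $\beta\in\,]0,1]$, then $F\notin\cS$, although $F^{1/2}L$ is closable when $\beta>\frac12-\alpha$.
\end{corollary}

We turn to Dirichlet boundary control. Membership in $\cS$ involves only the initial state $0$, so in this context we are free to use $x$ for the space variable. Let $\Omega\subset\R^n$ be a bounded domain of class $C^\infty$, and let $a$ be a $C^\infty$ field of real, symmetric, positive definite matrices on $[0,T]\times\overline\Omega$. The problem
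\begin{equation}\label{pde}
y_t=\dv(a(t,x)\nabla y)\ \text{ in }]0,T]\times\Omega,\qquad y=u\ \text{ on }]0,T[\,\times\partial\Omega,\qquad y(0)=0,
\end{equation}
fits our framework with $H=L^2(\Omega)$, $U=L^2(\partial\Omega)$ and any $\alpha<\frac14$; see \cite{AFT} and \cite[Section 9]{AT1}. Near the boundary we set
$$d(x)=\operatorname{dist}(x,\partial\Omega),\qquad\ell(x)=\frac{d(x)}{|\log d(x)|}.$$

\begin{theorem}\label{weights}
For problem \eqref{pde}, let $F$ be the multiplication by a non-negative $w\in L^\infty(\Omega)$. Then $F^{1/2}L$ is closable, and $F\in\cS$ if and only if there is $R>0$ such that
\begin{equation}\label{thick}
\liminf_{d(x)\to0}\ \frac1{\ell(x)^n}\int_{B(x,R\ell(x))}w(x')\,dx'>0 .
\end{equation}
\end{theorem}
For $w\in C(\overline\Omega)$ the condition says that $w>0$ on $\partial\Omega$. For characteristic functions it is more delicate. It fails if we remove from $\Omega$ a sequence of balls $B(x_j,d(x_j)|\log d(x_j)|^{-1/2})$ with $d(x_j)\to0$, however sparse. We point out that the operators $F_\eta$ of Theorem \ref{main}(b) cannot be multiplications here, since $F_\eta^{1/2}L$ is not closable.

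In the last theorem $H=L^2(0,1)$, $U=\C$, and the state equation is
\begin{equation}\label{heat}
y_t=y_{xx}\ \text{ in }]0,T]\times\,]0,1[\,,\qquad y(t,0)=u(t),\quad y(t,1)=0,\qquad y(0)=0.
\end{equation}

\begin{theorem}\label{meshes}
Let $1=x_0>x_1>\dots$ tend to $0$, and let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the functions which are constant on each cell $I_j=\,]x_{j+1},x_j[$. For problem \eqref{heat} the operator $\Pi L$ is closable, and:
\begin{description}
\item[(a)] if $\ \limsup_{j\to\infty}|I_j|/\ell(x_{j+1})<\pi^2/2$, then $\Pi\in\cS$;
\item[(b)] if $x_j=e^{-\sigma\sqrt j}$ with $\sigma>0$, so that $|I_j|/\ell(x_{j+1})\to\sigma^2/2$, then $\Pi\in\cS$ if and only if $\sigma<\pi$.
\end{description}
\end{theorem}
All these statements are proved in Section \ref{sec3}.

\section{Auxiliary results}
A sequence $\{u_k\}\subset D(L)$ will be called \emph{cheap} if $u_k\to0$ and $\|Lu_k\|=1$. Cheap sequences exist exactly when $L$ is unbounded. Along any of them $A(T)^{-1}Lu_k=\Lambda u_k\to0$. By density of $D(A(T)^*)$ and by the moment inequality, it follows that
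\begin{equation}\label{weak}
Lu_k\rightharpoonup0,\qquad[-A(T)]^{-\beta}Lu_k\to0\quad\forall\beta\in\,]0,1].
\end{equation}

\begin{lemma}\label{ineq}
For $F\in\Sigma^+(H)$ the following are equivalent: {\rm(i)} $F\in\cS$; {\rm(ii)} there is $C>0$ with
\begin{equation}\label{coerc}
\|Lu\|^2\le C\big(\|u\|^2+\langle FLu,Lu\rangle\big)\qquad\forall u\in D(L);
\end{equation}
{\rm(iii)} no cheap sequence satisfies $\langle FLu_k,Lu_k\rangle\to0$.
\end{lemma}
\begin{proof}
The space $D(L)$ is complete in the graph norm of $L$, and (i) says that it is complete in the weaker graph norm of $F^{1/2}L$. By the open mapping theorem this happens if and only if the two norms are equivalent, which is (ii). The equivalence of (ii) and (iii) follows by normalization.
\end{proof}

\begin{remark}
Throughout the paper $P_F$ is defined by \eqref{value}, and the uniqueness statement \cite[Theorem 1.9]{AB} is not used. We avoid it because its proof obtains, in \cite[Proposition 3.10]{AB}, a bounded extension of $F^{1/2}L$. By \eqref{coerc}, for $F\in\cS$ such an extension exists only if $L$ is bounded.
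\end{remark}

The next three lemmas concern problem \eqref{pde}. The first one identifies $L$, and applies to \eqref{heat} as well.

\begin{lemma}\label{ident}
For every $u\in L^2(0,T;U)$ the state $y$ is a smooth solution of the differential equation in $]0,T]\times\Omega$, and $\|y(T)\|_{L^2(\Omega')}\le c_{\Omega'}\|u\|$ for $\Omega'\Subset\Omega$. Moreover $u\in D(L)$ if and only if the function $y(T)$ belongs to $L^2(\Omega)$, and in that case $Lu=y(T)$.
\end{lemma}
\begin{proof}
Approximate $u$ in $L^2$ by smooth controls $u_k$ vanishing near $t=0$. Their states $y_k$ are the classical solutions of \eqref{pde}, and $y_k\to y$ in $L^2(0,T;H)$. By interior parabolic estimates the convergence holds, with all derivatives, on compact subsets of $]0,T]\times\Omega$, and the first assertion follows. Since $D([-A(T)]^{1/2})=H^1_0(\Omega)$, estimate \eqref{K} with $\gamma=\frac12$ shows that $\Lambda$ is bounded into $H^1_0(\Omega)$. Passing to the limit in $A(T)\Lambda u_k=y_k(T)$ we get $\dv(a(T)\nabla\Lambda u)=y(T)$ in the sense of distributions. This gives the second assertion.
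\end{proof}

\begin{lemma}[Local domination]\label{local}
Let $w\in L^\infty(\Omega)$ be non-negative and satisfy \eqref{thick}. There are $c,d_1>0$ such that every state $y$ of \eqref{pde} satisfies, whenever $d(x_0)=2r<d_1$,
$$\int_{B(x_0,r/8)}|y(T)|^2\,dx\le c\int_{B(x_0,r)}w|y(T)|^2\,dx+c\int_0^T\!\!\int_{B(x_0,r)}|y|^2\,dx\,dt .$$
\end{lemma}
This is proved in Appendix \ref{appA}.

\begin{lemma}[Concentration of cheap states]\label{conc}
There is a Schwartz function $\phi$ on $\R^n$, with $\|\phi\|_{L^2}=1$, having the following property. To each $x_0\in\Omega$ near the boundary there corresponds a control $u_{x_0}\in D(L)$ such that, as $d(x_0)\to0$,
$$\|u_{x_0}\|\to0,\qquad\Big\|Lu_{x_0}-\ell(x_0)^{-n/2}\phi\Big(\frac{\cdot-x_0}{\ell(x_0)}\Big)\Big\|_{L^2(\Omega)}\to0 .$$
\end{lemma}
The construction is carried out in Appendix \ref{appB}.

For problem \eqref{heat} we pass to the half-line. Given $v\in L^2(0,\infty)$, put
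\begin{equation}\label{f}
f(x)=\int_0^\infty p(\tau,x)v(\tau)\,d\tau\quad(x>0),\qquad p(\tau,x)=\frac{x\,e^{-x^2/(4\tau)}}{2\sqrt\pi\,\tau^{3/2}} .
\end{equation}
We make the isometric substitutions
$$Y(z)=e^{-z/2}f(e^{-z}),\qquad V(z)=\sqrt2\,e^{-z}v(e^{-2z}),\qquad z\in\R,$$
and we write $\cF h(\xi)=\int h(z)e^{-i\xi z}dz$.

\begin{lemma}\label{half}
For problem \eqref{heat}, $\Pi\in\cS$ if and only if there is $C$ such that
\begin{equation}\label{coerc1}
\|f\|_{L^2(0,1)}\le C\big(\|v\|+\|\Pi f\|_{L^2(0,1)}\big)\qquad\text{whenever }f\in L^2(0,1).
\end{equation}
Moreover $Y=e^{z/2}(\Theta*V)$, where $\Theta\in L^1(\R)$ satisfies
\begin{equation}\label{symbol}
|\cF\Theta(\xi)|^2=\frac{\xi}{\sinh(\pi\xi/2)}\asymp(1+|\xi|)\,e^{-\pi|\xi|/2}.
\end{equation}
In particular
\begin{equation}\label{away}
\|f\|_{L^2(x_*,\infty)}\le c\,x_*^{-1/2}\|v\|\qquad\forall x_*>0 .
\end{equation}
\end{lemma}
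\begin{proof}
Let $u(t)=v(T-t)$ for $0<t<T$. By the method of images,
$$y(T,x)=\int_0^T\sum_{j\in\mathbb Z}p(\tau,x+2j)\,v(\tau)\,d\tau .$$
The sum over $j\ne0$ is bounded for $x\in[0,1]$ and $\tau\le T$, and so is $\int_T^\infty p(\tau,x)^2d\tau$. Hence
\begin{equation}\label{images}
\|y(T)-f\|_{L^2(0,1)}\le c\|v\|,
\end{equation}
and the first claim follows from Lemmas \ref{ineq} and \ref{ident}. Substitution in \eqref{f} gives the convolution formula with
$$\Theta(z)=(2\pi)^{-1/2}e^{-2z}\exp(-e^{-2z}/4).$$
Taking $e^{-2z}/4$ as variable of integration we find $\cF\Theta(\xi)=\sqrt{2/\pi}\;2^{i\xi}\,\Gamma(1+i\xi/2)$. Since $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)$, we obtain \eqref{symbol}. Finally, \eqref{away} follows from Young's inequality.
\end{proof}

\begin{lemma}[Bernstein inequality]\label{bern}
For every $b>2/\pi$ there are $x_*\in\,]0,\frac12[$ and $c$ such that, whenever the function \eqref{f} belongs to $L^2(0,1)$,
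$$\|\ell f'\|_{L^2(0,x_*)}\le b\,\|f\|_{L^2(0,1)}+c\|v\| .$$
\end{lemma}
\begin{proof}
Unlabelled norms are in $L^2(\R)$. Choose $b_1\in\,]2/\pi,b[$ and $\beta\in\,]1/(2b_1),\pi/4[$. Let
\begin{equation}\label{gauss}
g(z)=(2/\pi)^{1/4}e^{-z^2},\qquad g_q(z)=g(z-q),
\end{equation}
so that $\|g\|=1$. With $h(z)=g(z)e^{z/2}$ we have $g_qY=e^{q/2}h(\cdot-q)\,(\Theta*V)$. The weight $\varpi(\xi)=(1+|\xi|)e^{\beta|\xi|}$ is submultiplicative, $\varpi\cF h$ is integrable, and $\varpi\cF\Theta$ is bounded by \eqref{symbol}. Young's inequality therefore yields
$$\|\varpi\,\cF(g_qY)\|\le c\,e^{q/2}\|v\| .$$
For $q>0$ we estimate $\|(g_qY)'\|$ by splitting the frequencies at $|\xi|=b_1q$. With $\eps=\beta b_1-\frac12>0$ we get
$$\|g_qY'\|\le b_1q\,\|g_qY\|+\|g_q'Y\|+c\,e^{-\eps q}\|v\| .$$
Divide by $q$ and take the norm of $L^2(q_0,\infty)$ with respect to $q$, where $q_0\ge1$. By Fubini's theorem,
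$$\Big(\int_\R\mu|Y'|^2dz\Big)^{1/2}\le\Big(b_1+\frac{\|g'\|}{q_0}\Big)\|Y\|+c\|v\|,\qquad\mu(z)=\int_{q_0}^\infty\frac{g(z-q)^2}{q^2}\,dq .$$
Fix $q_0$ with $b_1+\|g'\|/q_0<b$. Fatou's lemma gives $\liminf_{z\to+\infty}z^2\mu(z)\ge1$. So for $z_*$ large enough
$$\|z^{-1}(Y'+Y/2)\|_{L^2(z_*,\infty)}\le b\|Y\|+c\|v\| .$$
Since $Y'+Y/2=-x^{3/2}f'(x)$ at $x=e^{-z}$, the left-hand side equals $\|\ell f'\|_{L^2(0,x_*)}$ with $x_*=e^{-z_*}$. To conclude, note that $\|Y\|\le\|f\|_{L^2(0,1)}+c\|v\|$ by \eqref{away}.
\end{proof}

\section{Proof of the main results}\label{sec3}
\subsection{Proof of Theorem \ref{main}(a)}
All constants in this proof are independent of $s$. Give $D_s$ the Hilbert norm $|u|^2=\|u\|^2+\|Lu\|^2$. For $E\in\cL(H)$, and for pairs $(x,u),(x',u')\in H\times D_s$ with states $y,y'$, define the bounded sesquilinear form
$$b_E\big((x,u),(x',u')\big)=\int_s^T\big[\langle My,y'\rangle+\langle Nu,u'\rangle\big]\,dr+\langle Ey(T),y'(T)\rangle .$$
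By \eqref{coerc} there is $\varrho>0$ such that $b_F((0,u),(0,u))\ge2\varrho|u|^2$. Consequently
\begin{equation}\label{LM}
\operatorname{Re}b_E\big((0,u),(0,u)\big)\ge\varrho|u|^2\qquad\text{if }\|E-F\|<\varrho .
\end{equation}
From now on $E$ lies in this ball. If $E\ge0$, then \eqref{LM} with $s=0$ implies \eqref{coerc} for $E$, so that $E\in\cS$.

By the Lax--Milgram lemma, for each $x\in H$ there is a unique $\widehat u\in D_s$ with
\begin{equation}\label{euler}
b_E\big((x,\widehat u),(0,v)\big)=0\qquad\forall v\in D_s,
\end{equation}
and $|\widehat u|\le c\|x\|$. As $b_E$ is affine in $E$, $\widehat u$ is a holomorphic function of $E$. Let $\widehat y$ be the state of $(x,\widehat u)$ and define $\langle P_E(s)x,x'\rangle=b_E((x,\widehat u),(x',0))$, that is,
\begin{equation}\label{PE}
P_E(s)x=U(T,s)^*E\widehat y(T)+\int_s^TU(r,s)^*M(r)\widehat y(r)\,dr .
\end{equation}
For $E\ge0$, equation \eqref{euler} says that $\widehat u$ is optimal, and \eqref{PE} agrees with \eqref{value}. For all $E$ in the ball we have $\|\widehat y(T)\|\le c\|x\|$ and $\|P_E(s)\|\le c$.

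It remains to estimate the second part of the norm of $\cX$. Let $\|x\|=1$. Taking bounded functions $v$ in \eqref{euler}, we find for a.e. $t\in\,]s,T[$
\begin{equation}\label{opt}
N(t)\widehat u(t)=-K(T,t)^*E\widehat y(T)-\int_t^TK(r,t)^*M(r)\widehat y(r)\,dr .
\end{equation}
On $[0,T[$ set
$$\psi(t)=\|\widehat u(t)\|_U,\qquad\varphi(t)=(T-t)^{\alpha-1},\qquad\cI\psi(t)=\int_0^T|t-q|^{2\alpha-1}\psi(q)\,dq .$$
Since $\alpha<\frac12$, we have $\int_{\max\{t,q\}}^T(r-t)^{\alpha-1}(r-q)^{\alpha-1}dr\le c|t-q|^{2\alpha-1}$. Thus \eqref{state} and \eqref{K} give
\begin{equation}\label{conv}
\int_t^T(r-t)^{\alpha-1}\|\widehat y(r)\|\,dr\le c+c\,\cI\psi(t)\qquad\forall t\in[s,T[\,,
\end{equation}
and \eqref{opt} yields $\psi\le c\varphi+c\,\cI\psi$. Splitting the integral at $q=(t+T)/2$ one checks that $\cI\varphi\le c\varphi$. By iteration, $\psi\le c_m(\varphi+\cI^m\psi)$ for every $m$. For $m$ large, $\cI^m$ maps $L^2$ boundedly into $L^\infty$ by Young's inequality. Hence $\psi\le c\varphi$. Now \eqref{PE}, \eqref{Ustar} and \eqref{conv} with $t=s$ give
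$$\big\|[-A(s)^*]^{1-\alpha}P_E(s)x\big\|\le c\,\varphi(s).$$

So $E\mapsto P_E$ is bounded from the ball into $\cX$. Its compositions with the functionals
$$Q\mapsto\langle Q(s)x,x'\rangle,\qquad Q\mapsto(T-s)^{1-\alpha}\big\langle Q(s)x,[-A(s)]^{1-\alpha}x'\big\rangle$$
are holomorphic. When $s$ ranges over $[0,T[$ and $x,x'$ over the unit vectors of $D(A(s))$, these functionals form a norming set for $\cX$. A bounded map which is holomorphic against a norming set is holomorphic, by Cauchy's formula, and Cauchy's estimates give the Lipschitz bound. \qed

\subsection{Proof of Theorem \ref{main}(b)}
By Lemma \ref{ineq} there is a cheap sequence $\{u_k\}$ such that $y_k=Lu_k$ satisfies $F^{1/2}y_k\to0$. In view of \eqref{weak}, after passing to a subsequence we have
$$\|u_k\|+\|F^{1/2}y_k\|\le4^{-k},\qquad|\langle y_j,y_k\rangle|\le4^{-\max\{j,k\}}\quad(j\ne k).$$
Let $\{e_k\}_{k\ge1}$ list the elements of an orthonormal basis of $H$, each of them infinitely many times. Define
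$$Wh=\sum_{j\ge1}2^{-j}\langle h,y_j\rangle e_j ,$$
an operator of trace norm at most $1$. Then
$$\|2^kWy_k-e_k\|\le\sum_{j\ne k}2^{k-j}4^{-k}\le2^{-k}.$$
Fix $\eta>0$, and set $S=F^{1/2}+\eta W$ and $v_k=2^k\eta^{-1}u_k$. We obtain
$$\|v_k\|\le\eta^{-1}2^{-k},\qquad\|SLv_k-e_k\|\le(1+\eta^{-1})2^{-k}.$$
The set of those $h\in H$ for which $(0,h)$ lies in the closure of the graph of $SL$ is a closed subspace. It contains the whole basis, so it equals $H$. By \eqref{early}, multiplying the approximating controls by $1_{[s,T]}$ does not alter the limit. Therefore:
\begin{equation}\label{free}
\text{for all }s<T\text{ and }h\in H\text{ there are }v'_k\in D_s\text{ with }v'_k\to0,\quad SLv'_k\to h .
\end{equation}
Since $\|F_\eta^{1/2}\cdot\|=\|S\cdot\|$, the sequence $F_\eta^{1/2}Lv_k'$ converges to a vector of norm $\|h\|$. Hence $F_\eta^{1/2}L$ is not closable, and in particular $F_\eta\ne0$.

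Now let $x\in H$ and $u\in D_s$, with state $y$, and apply \eqref{free} with $h=-Sy(T)$. The final cost of $u+v'_k$ is $\|Sy(T)+SLv'_k\|^2$, which tends to $0$, while its running cost tends to that of $u$. Thus $\langle P_{F_\eta}(s)x,x\rangle\le J^0_{s,x}(u)$ for all $u\in D_s$, that is, $P_{F_\eta}(s)\le P_0(s)$. The reverse inequality holds because $F_\eta\ge0$.

Finally, let $A$ and $G$ be constant, and suppose that $Q\in\cQ_{F_\eta}$ is a solution. For $u\in D_s$ and small $\eps>0$ put $u^\eps(t)=u(t+\eps)$ on $[s,T-\eps]$ and $u^\eps=0$ elsewhere. As $\eps\to0^+$ we have $u^\eps\to u$ and, by \eqref{early},
$$Lu^\eps=e^{\eps A}L(1_{[s+\eps,T]}u)\to Lu .$$
Proposition \ref{known}(ii), applied to $u^\eps$, gives in the limit $\langle Q(s)x,x\rangle\le J^{F_\eta}_{s,x}(u)$. Hence $0\le Q(s)\le P_{F_\eta}(s)=P_0(s)$. By \eqref{P0}, $Q(s)\to0$ as $s\to T^-$, which contradicts $F_\eta\ne0$. \qed

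\subsection{Proof of Corollaries \ref{equiv} and \ref{size}}
In Corollary \ref{equiv}, (i) implies the other statements by Theorem \ref{main}(a) and Proposition \ref{known}(i). Suppose that (i) fails. Then $P_{F_\eta}(s)=P_0(s)\to0\ne F_\eta$ as $s\to T^-$, so (iv) fails.

We claim that $P_F\ne P_0$. Otherwise take $x$ with $Fx\neq0$ and $s_k\to T^-$. By \eqref{P0} there are $u_k\in D_{s_k}$ with $J^F_{s_k,x}(u_k)\to0$. Then $u_k\to0$ and $F^{1/2}Lu_k\to-F^{1/2}x\ne0$, against closability.

So we may fix $s,x$ with $\langle P_F(s)x,x\rangle>\langle P_0(s)x,x\rangle$. Exchanging two infima, we see that for every $E\in\Sigma^+(H)$
$$\langle P_{E+\eps I}(s)x,x\rangle\downarrow\langle P_E(s)x,x\rangle\qquad\text{as }\eps\to0^+ .$$
Apply this to $E=F$ and to $E=F_\eta$. Both $\langle P_F(s)x,x\rangle$ and $\langle P_0(s)x,x\rangle$ turn out to be cluster values along invertible operators tending to $F$. Hence (iii) and (ii) fail.

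In Corollary \ref{size}, $\cS$ is open by Theorem \ref{main}(a), and it is dense because $F+\eps I$ always satisfies \eqref{coerc}. If $E-F$ is compact, then $(E-F)Lu_k\to0$ along every cheap sequence by \eqref{weak}, and Lemma \ref{ineq}(iii) applies. Under the assumption on the range of $F$, the operator $[-A(T)^*]^\beta F$ is bounded by the closed graph theorem, and
$$F=\big([-A(T)^*]^\beta F\big)^*[-A(T)]^{-\beta}.$$
By \eqref{weak}, $FLu_k\to0$ along every cheap sequence, so $F\notin\cS$. If $\beta>\frac12-\alpha$, the same formula and \eqref{K} show that $FL$ is bounded. Then $u_k\to0$ and $F^{1/2}Lu_k\to h$ imply $F^{1/2}h=0$. As $h$ lies in the closure of the range of $F^{1/2}$, we get $h=0$. \qed

\subsection{Proof of Theorem \ref{weights}}
If $u_k\to0$ with $u_k\in D(L)$, then $Lu_k\to0$ in $L^2_{\rm loc}(\Omega)$ by Lemma \ref{ident}. So $w^{1/2}L$ is closable.

Assume \eqref{thick}. By a Whitney covering argument there are points $x_j$ with $d(x_j)<d_1$, such that the balls $B(x_j,d(x_j)/16)$ cover $\{d<d_1\}$ and the balls $B(x_j,d(x_j)/2)$ have bounded overlap. We sum the inequalities of Lemma \ref{local} over $j$, and use Lemma \ref{ident} on $\{d\ge d_1\}$. Since $\|y\|_{L^2(0,T;H)}\le c\|u\|$, the result is \eqref{coerc}.

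Conversely, assume \eqref{coerc} and insert in it the controls of Lemma \ref{conc}. Because $\ell(x_0)/d(x_0)\to0$, we have $\|Lu_{x_0}\|\to1$, and therefore
$$\liminf_{d(x_0)\to0}\ \frac1{\ell(x_0)^n}\int_\Omega w(x)\Big|\phi\Big(\frac{x-x_0}{\ell(x_0)}\Big)\Big|^2dx\ge\frac1C .$$
Choose $R$ with $\|w\|_\infty\int_{|z|>R}|\phi|^2dz\le1/(2C)$. Then the lower limit in \eqref{thick} is at least $1/(2C\|\phi\|_\infty^2)$. \qed

\subsection{Proof of Theorem \ref{meshes}}
By \eqref{away} and \eqref{images}, each cell average of $y(T)$ is a bounded functional of $u$. Hence $\Pi L$ is closable.

To prove (a), choose $\kappa<\pi^2/2$ such that $|I_j|\le\kappa\,\ell(x_{j+1})$ for all $j\ge j_0$, and then $b>2/\pi$ with $\vartheta:=\kappa b/\pi<1$. Enlarge $j_0$ so that $x_{j_0}\le x_*$, where $x_*$ is given by Lemma \ref{bern}. Let $f\in L^2(0,1)$ be as in \eqref{f}. Since $\ell$ increases on $]0,x_*]$, Wirtinger's inequality gives
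$$\|f-\Pi f\|_{L^2(I_j)}\le\frac{|I_j|}\pi\|f'\|_{L^2(I_j)}\le\frac\kappa\pi\|\ell f'\|_{L^2(I_j)},\qquad j\ge j_0 .$$
We sum the squares and apply Lemma \ref{bern}, while on $]x_{j_0},1[$ we use \eqref{away}. This yields
$$\|f-\Pi f\|_{L^2(0,1)}\le\vartheta\|f\|_{L^2(0,1)}+c\|v\|,$$
and \eqref{coerc1} follows.

In (b) the case $\sigma<\pi$ is covered by (a). Let $\sigma\ge\pi$. We disprove \eqref{coerc1} with a wave packet which makes half an oscillation in each cell. With $g_q$ as in \eqref{gauss}, set
$$Y_q(z)=g_q(z)\cos(\pi z^2/\sigma^2),\qquad f_q(e^{-z})=e^{z/2}Y_q(z).$$
By the Riemann--Lebesgue lemma, $\|f_q\|^2_{L^2(0,1)}=\|Y_q\|^2_{L^2(0,\infty)}\to\frac12$ as $q\to\infty$.

First we estimate the control. Put $\omega=2\pi q/\sigma^2$ and $h_\pm(z)=g(z)e^{-z/2\pm i\pi z^2/\sigma^2}$. Expanding $z^2$ around $q$ we get
$$e^{-z/2}Y_q(z)=\frac12\,e^{-q/2}\sum_\pm e^{\pm i\pi q^2/\sigma^2}e^{\pm i\omega(z-q)}h_\pm(z-q).$$
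The functions $\cF h_\pm$ have Gaussian decay and do not depend on $q$. Moreover, by \eqref{symbol} and the inequality $1+\omega\le(1+|\xi|)(1+|\xi\mp\omega|)$,
$$\frac1{|\cF\Theta(\xi)|}\le c\,\omega^{-1/2}e^{\pi\omega/4}\,(1+|\xi\mp\omega|)^{1/2}e^{\pi|\xi\mp\omega|/4}.$$
So the formula $\cF V_q=\cF(e^{-z/2}Y_q)/\cF\Theta$ defines $V_q\in L^2(\R)$. By Lemma \ref{half}, $f_q$ is the function \eqref{f} associated with a control $v_q$, and
$$\|v_q\|=\|V_q\|\le c\,q^{-1/2}\exp\Big[\frac q2\Big(\frac{\pi^2}{\sigma^2}-1\Big)\Big]\to0 .$$
The factor $q^{-1/2}$ is what settles the critical case $\sigma=\pi$.

Next we estimate the averages. Let $z_j=\sigma\sqrt j$, so that
$$\int_{I_j}f_q\,dx=\int_{z_j}^{z_{j+1}}e^{-z/2}g_q(z)\,\frac{\sigma^2}{2\pi z}\,\frac d{dz}\sin\frac{\pi z^2}{\sigma^2}\,dz,\qquad|I_j|=\int_{z_j}^{z_{j+1}}e^{-z}dz .$$
The sine vanishes at every $z_j$. For $j\ge1$, an integration by parts and the Cauchy--Schwarz inequality give
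$$\frac1{|I_j|}\Big|\int_{I_j}f_q\,dx\Big|^2\le c\int_{z_j}^{z_{j+1}}\frac{g_q^2+(g_q')^2}{z^2}\,dz .$$
Hence
$$\|\Pi f_q\|^2_{L^2(0,1)}\le\int_0^\sigma g_q^2\,dz+c\int_\sigma^\infty\frac{g_q^2+(g_q')^2}{z^2}\,dz\to0 .$$
Thus \eqref{coerc1} is false and $\Pi\notin\cS$. \qed

\section*{Appendix}
\appendix
In both appendices we use the variables $\tau=(t-T)/r^2\le0$ and $X=(x-x_0)/r$, and we write $B_\rho=B(0,\rho)$. Let $a_0=a(T,x_0)$ and $a^r(\tau,X)=a(t,x)$, so that
\begin{equation}\label{freeze}
|a^r(\tau,X)-a_0|\le c\,r(|\tau|+|X|),\qquad|\nabla_Xa^r|\le c\,r .\tag{$*$}
\end{equation}
The number $r$ is small, and no constant depends on $r$ or $x_0$.

\section{Proof of Lemma \ref{local}}\label{appA}
We use the Logvinenko--Sereda inequality in the following form, which is contained in \cite[Theorem 3]{Ko}. Given $b,\rho,\gamma>0$, there is $C=C(n,b,\rho,\gamma)$ such that, for every $k>0$,
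\begin{equation}\label{LS}
\|h\|_{L^2(\R^n)}\le C\|h\|_{L^2(S)}
\end{equation}
whenever $h\in L^2(\R^n)$ has Fourier transform supported in $\{|\xi|\le bk\}$ and the measurable set $S$ satisfies $|S\cap B(X,\rho/k)|\ge\gamma k^{-n}$ for all $X\in\R^n$.

\medskip\noindent\emph{Step 1: freezing the coefficients.} Let $C_\rho=\,]-\rho^2,0]\times B_\rho$, $Y(\tau,X)=r^{n/2}y(t,x)$, and $\cA=\|Y\|_{L^2(C_1)}$. Then
\begin{equation}\label{rA}
r^2\cA^2=\int_{T-r^2}^T\int_{B(x_0,r)}|y|^2\,dx\,dt .
\end{equation}
Caccioppoli's inequality gives $\|\nabla Y\|_{L^2(C_{1/2})}\le c\cA$. Let $Y_1$ be the weak solution of
$$\partial_\tau Y_1-\dv(a_0\nabla Y_1)=\dv\big((a^r-a_0)\nabla Y\big)\quad\text{in }C_{1/2}$$
which vanishes on the parabolic boundary. By \eqref{freeze} and the energy estimate,
\begin{equation}\label{Y1}
\sup_\tau\|Y_1(\tau)\|_{L^2(B_{1/2})}\le c\,r\cA .
\end{equation}
The difference $Z=Y-Y_1$ solves $Z_\tau=\dv(a_0\nabla Z)$ in $C_{1/2}$, which is the heat equation up to a linear change of variables, and $\|Z\|_{L^2(C_{1/2})}\le c\cA$. The classical estimates for spatial analyticity give, for all multi-indices $\beta$,
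$$\sup_{B_{1/4}}|\partial^\beta Z(0)|\le c^{|\beta|+1}|\beta|!\,\cA .$$

\noindent\emph{Step 2: removing the high frequencies.} Let $k=\lceil\log(1/r)\rceil$. Take an Ehrenpreis cutoff \cite[Theorem 1.4.2]{H}: a function $\chi\in C_c^\infty(B_{1/4})$ with $0\le\chi\le1$, $\chi=1$ on $B_{1/8}$, and $|\partial^\beta\chi|\le(ck)^{|\beta|}$ for $|\beta|\le k$. Put $h=\chi Z(0)$. Leibniz's rule gives $\|\partial_j^kh\|_{L^2}\le(ck)^k\cA$ for $j=1,\dots,n$, and hence $\|(-\Delta)^{k/2}h\|_{L^2}\le(c_1k)^k\cA$ for some constant $c_1$. Split $h=h_1+h_2$, where $h_1$ carries the frequencies $|\xi|\le ec_1k$. Then
\begin{equation}\label{h2}
\|h_2\|_{L^2}\le e^{-k}\cA\le r\cA .
\end{equation}

\noindent\emph{Step 3: thickness.} Since $w$ is bounded, \eqref{thick} provides $\gamma>0$ such that the set $O=\{w\ge\gamma\}$ satisfies $|O\cap B(x,R\ell(x))|\ge\gamma\ell(x)^n$ for all $x$ near the boundary. For $x\in B(x_0,r)$ we have $r\le d(x)\le3r$, and so $1/k\le\ell(x)/r\le4/k$. Let
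$$O_r=r^{-1}(O-x_0),\qquad S=O_r\cup(\R^n\setminus B_{1/4}).$$
If $X\in B_1$, then $|S\cap B(X,4R/k)|\ge\gamma k^{-n}$. If $X\notin B_1$ and $k$ is large, the whole ball $B(X,4R/k)$ lies in $S$, so the same bound holds. We may therefore apply \eqref{LS} to $h_1$, with $b=ec_1$ and $\rho=4R$. Using \eqref{h2} twice, we get
$$\|Z(0)\|_{L^2(B_{1/8})}\le\|h\|_{L^2}\le c\|h\|_{L^2(S)}+c\,r\cA\le c\|Z(0)\|_{L^2(O_r\cap B_{1/4})}+c\,r\cA .$$
By \eqref{Y1} we may replace $Z$ with $Y$ at both ends. Returning to the original variables, and using \eqref{rA} together with $w\ge\gamma$ on $O$, we obtain the lemma. \qed

\section{Proof of Lemma \ref{conc}}\label{appB}
Now $r=d(x_0)$ and $\lambda=\log(1/r)$, so that $\ell:=\ell(x_0)=r/\lambda$. We rotate the axes so that $x_0-re_n\in\partial\Omega$, where $e_n$ is the last coordinate vector. By the uniform exterior sphere condition there is $c_2>0$ such that
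\begin{equation}\label{geom}
X_n\ge-\tfrac54\qquad\text{if }x\in\overline\Omega\text{ and }|x-x_0|\le c_2\sqrt r .
\end{equation}
Below the dot denotes the bilinear product on $\C^n$. By uniform ellipticity there is $\kappa\in\,]0,1[$, depending only on $a$, such that for every $m>0$
\begin{equation}\label{sector}
\operatorname{Re}(a_0\theta\cdot\theta)\ge\kappa m^2\qquad\text{if }\theta\in\C^n,\ |\theta+me_n|\le2\kappa m .
\end{equation}
We fix
$$c_0=\tfrac72+\log(1/\kappa),\qquad\eps=\frac1{8c_0},\qquad m=\lceil\eps\lambda\rceil,$$
and a radial function $\psi\in C_c^\infty(B_{\kappa\eps})$ such that $\phi(z)=\int\psi(\xi)e^{i\xi\cdot z}d\xi$ has norm $1$ in $L^2(\R^n)$. Being radial, $\phi$ is not affected by the rotation.

\medskip\noindent\emph{Step 1: a solution of the frozen equation.} With $\theta=i\lambda\xi+(\zeta-m)e_n$, define
$$Z(\tau,X)=\lambda^{n/2}\,\frac{m!}{2\pi i}\oint_{|\zeta|=\kappa m}\frac{e^\zeta}{\zeta^{m+1}}\int_{\R^n}\psi(\xi)\,e^{\theta\cdot X+\tau a_0\theta\cdot\theta}\,d\xi\,d\zeta .$$
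Then $Z_\tau=\dv(a_0\nabla Z)$, and Cauchy's formula gives
\begin{equation}\label{profile}
Z(0,X)=\lambda^{n/2}\phi(\lambda X)\big[(1+X_n)e^{-X_n}\big]^m .
\end{equation}
We claim that for $\tau\le0$, $X_n\ge-\frac54$ and $|\beta|\le2$,
\begin{equation}\label{Zest}
|\partial_X^\beta Z(\tau,X)|\le c\,r^{-1/4}e^\tau(1+|X|)^{-n-2}.
\end{equation}
Indeed, on the domain of integration $|\lambda\xi|\le\kappa m$, so \eqref{sector} applies. As $\lambda$ and $m$ are comparable, the $\xi$-derivatives of $\psi(\xi)\theta^\beta e^{\tau a_0\theta\cdot\theta}$ up to order $n+2$ are bounded by
$$c\,\lambda^2(1+|\tau|m^2)^{n+2}e^{\kappa m^2\tau}\le c\,\lambda^2e^\tau ,$$
provided $\kappa m^2\ge2$. Integration by parts against $e^{i\lambda\xi\cdot X}$ produces the factor $(1+\lambda|X|)^{-n-2}$. Furthermore $|e^{(\zeta-m)X_n}|\le e^{5m/2}$, because $-2m\le\operatorname{Re}(\zeta-m)\le0$. The integration in $\zeta$ contributes at most $m!\,e^{\kappa m}(\kappa m)^{-m}\le(e/\kappa)^m$. The product of the last two bounds is $e^{c_0m}\le c\,r^{-1/8}$. Since $\lambda^{n/2+2}\le c\,r^{-1/8}$, the claim is proved.

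\medskip\noindent\emph{Step 2: the control.} Fix $\chi\in C_c^\infty(]-1,1[\,\times B_{c_2})$ with $0\le\chi\le1$ and $\chi(0,0)=1$. Set
$$\widetilde Z(\tau,X)=\chi(r\tau,\sqrt r\,X)\,Z(\tau,X),\qquad\widetilde y(t,x)=r^{-n/2}\widetilde Z(\tau,X),$$
and let $u_{x_0}$ be the restriction of $\widetilde y$ to $[0,T]\times\partial\Omega$. This control is smooth and vanishes for $t\le T-r$. By \eqref{geom}, estimate \eqref{Zest} is available at all points of $[0,T]\times\overline\Omega$ which lie in the support of the cutoff.

Let $\Omega_r=r^{-1}(\Omega-x_0)$. The surface measure of $\partial\Omega_r\cap B_\rho$ is at most $c\rho^{n-1}$ for all $\rho>0$. Therefore
$$\|u_{x_0}\|^2=r\int_{-1/r}^0\int_{\partial\Omega_r}|\widetilde Z|^2\,dS\,d\tau\le c\,r^{1/2}\to0 .$$

\noindent\emph{Step 3: the final state.} The first and second derivatives of the cutoff in the variables $(\tau,X)$ are $O(\sqrt r)$. By \eqref{freeze} and \eqref{Zest}, the residual $g=\widetilde Z_\tau-\dv(a^r\nabla\widetilde Z)$ satisfies
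$$|g(\tau,X)|\le c\,r^{1/4}(1+|\tau|)\,e^\tau(1+|X|)^{-n-1},\qquad X\in\Omega_r .$$
Let $y$ be the state of $u_{x_0}$. The difference $y-\widetilde y$ has zero initial and boundary values, so the energy estimate gives
\begin{equation}\label{err}
\|Lu_{x_0}-\widetilde y(T)\|_{L^2(\Omega)}\le\int_{-1/r}^0\|g(\tau)\|_{L^2(\Omega_r)}\,d\tau\le c\,r^{1/4}.
\end{equation}
By \eqref{profile},
$$\widetilde y(T,x_0+\ell z)=\ell^{-n/2}\phi(z)\,\mu_r(z),\qquad\mu_r(z)=\chi\Big(0,\frac{\sqrt r\,z}\lambda\Big)\Big[\Big(1+\frac{z_n}\lambda\Big)e^{-z_n/\lambda}\Big]^m .$$
We have $|(1+t)e^{-t}|\le1$ for $t\ge-\frac54$, since $e^{5/4}<4$. So $|\mu_r(z)|\le1$ whenever $x_0+\ell z\in\Omega$, by \eqref{geom}. Also $\mu_r\to1$ locally uniformly, because $m/\lambda^2\to0$. By dominated convergence,
$$\big\|\widetilde y(T)-\ell^{-n/2}\phi\big((\cdot-x_0)/\ell\big)\big\|_{L^2(\Omega)}\to0 .$$
Together with \eqref{err}, this proves the lemma. \qed

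\end{document}
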